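# Optimal Discovery: From Macroscopic Optimality to Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In optimal discovery with probabilistic expert advice, a learner requests random items from $m$ experts and wants to find as many distinct interesting items as possible. Bubeck, Ernst and Garivier showed that their Good-UCB algorithm matches an oracle to first order when each expert is uniform on $N$ items and $N$ grows. They asked for the optimal rate of convergence, and whether Good-UCB attains it. We answer both questions. The optimal worst-case regret over all horizons is $\Theta(mN^{1/3})$, while the known bound for fixed $m$ was $O(\sqrt{N\ln N})$ at horizons proportional to $N$. Away from finitely many critical times, the optimal regret is either logarithmic, with a constant that we determine, or bounded. One horizon-free algorithm attains all of these rates, and Good-UCB does not. We also obtain the minimax rate in the Poisson regime, where the number of interesting items stays fixed.

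## 1 Introduction

In this paper, we study how much a learner loses by not knowing where the interesting items are. Suppose that an engineer has several random generators of failure scenarios for a power grid, and time to simulate only a limited number of scenarios. She wants to find many distinct dangerous ones. She does not know which generator is the richest, and every generator yields less as she uses it, because it starts to repeat itself.

Bubeck, Ernst and Garivier [2, 3] formalized this task as *optimal discovery with probabilistic expert advice*. In their *macroscopic limit*, each of $m$ experts is uniform on its own set of $N$ items, a constant fraction of the items are interesting, and the horizon is proportional to $N$. They proved that the regret of Good-UCB against an oracle is $o(N)$ [2], and then that it is $O(\sqrt{N\ln N})$ [3]. Section 7 of [2] asks for the optimal rates of convergence in this limit, and whether Good-UCB achieves them. It also proposes the *Poisson regime*, in which $N$ grows while the number of interesting items is fixed. To our knowledge, these questions have remained open.

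Our starting point is the analysis of community exploration by Chen, Huang, Chen and Lui [4]. They describe the greedy oracle by one sorted list of success probabilities, and they compute the exact reward lost by one wrong request. Their formula charges the request against the level at which the oracle *finishes*. The regret bound of [3] charges it against the best expert *at the time of the request*, which is usually far more. We develop the former accounting into a tool for learning.

First, we treat the offline problem. We show that the regret of any policy is governed by a deterministic sorted list, up to a factor close to one and an additive $O(m)$ term.

Second, we treat the online problem. As the horizon grows, the oracle brings the experts into use one after another. We call a time *critical* if a new expert enters at that time. The rates are as follows, with $m$ fixed in the first three rows and experts that are not all equally rich.

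| Regime | Optimal regret | Good-UCB |
|---|---|---|
| Critical time | $\Theta(N^{1/3})$ | $\Theta(N^{1/3}\ln^{2/3}N)$ |
| Other time, some expert unused | $(\kappa+o(1))\ln N$ | $\Theta(\ln N)$ |
| All experts used | $\Theta(1)$ | $\Theta(\ln N)$ |
| Poisson regime, at most $B$ interesting items per expert, $B$ large | $\Theta(mB^{1/3})$ | $\Theta(mB)$ |

Our contributions are therefore (a) matching upper and lower bounds in each regime, with the upper bounds attained by one algorithm, and (b) the exact order of the regret of Good-UCB, which shows that it is not rate optimal.

## 2 Problem Definition

There are $m\ge2$ disjoint sets $C_1,\dots,C_m$ of sizes $d_i\ge2$. An unknown subset $A_i\subseteq C_i$ of size $Q_i$ is *interesting*. Write
$$p_i=Q_i/d_i,\qquad \mu_i=1/d_i,\qquad \rho_i=1-\mu_i .$$
A request to expert $i$ returns an independent uniform element of $C_i$ and reveals whether it is interesting. We fix in advance an infinite sequence of draws for each expert.

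A policy $\pi$ chooses each request from past observations, possibly at random. Let $F^\pi(n)$ be the number of distinct interesting items found in $n$ requests. Let $k=(k_1,\dots,k_m)$ be the numbers of requests made to the experts, which we call the *allocation*. As in [3], we measure convergence by the regret
$$\mathrm{Reg}^\pi(n)=\max_{\pi'}\mathbb E F^{\pi'}(n)-\mathbb E F^\pi(n),$$
where $\pi'$ may depend on the instance.

For the macroscopic limit, fix $q\in(0,1)^m$ and $\tau>0$. A *$q$-sequence* is a sequence of instances with $d_i=N\to\infty$ and $Q_i/N\to q_i$, played with horizon $n=\lfloor\tau N\rfloor$. Define the level $\lambda>0$ by
$$\sum_i\ln_+(q_i/\lambda)=\tau .$$
Expert $i$ is *active* if $q_i>\lambda$, *marginal* if $q_i=\lambda$, and *idle* if $q_i<\lambda$. At least one expert is active. The time $\tau$ is *critical* if some expert is marginal, and *regular* otherwise. With $\mathrm{kl}$ denoting the Bernoulli relative entropy, put
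$$\kappa=\sum_{i\text{ idle}}\frac{\lambda-q_i}{\mathrm{kl}(q_i,\lambda)} .$$
In statements about $q$-sequences, implicit constants may depend on $m$, $q$ and $\tau$.

## 3 Offline Optimization for Optimal Discovery

### 3.1 Sorted Lists and the Reward Gap

For $s\ge0$, let $r_i(s)$ be the fraction of $C_i$ that is interesting and absent from the first $s$ draws of expert $i$. Its mean is $\bar r_i(s)=p_i\rho_i^s$. Both lists are nonincreasing in $s$.

For any nonnegative, nonincreasing, summable lists $x=(x_i(s))$ and any level $\ell\ge0$, define
$$V_x(k)=\sum_i\sum_{s<k_i}x_i(s),\qquad G_x(k)=\max_{\|k'\|_1=n}V_x(k')-V_x(k),$$
$$\mathrm{Loss}(x_i,\ell,k_i)=\sum_{s<k_i}(\ell-x_i(s))_++\sum_{s\ge k_i}(x_i(s)-\ell)_+ .$$
We call the entries with $s<k_i$ *requested*, and we abbreviate $G=G_r$ and $\bar G=G_{\bar r}$. The next lemma is a version, for whole trajectories, of the sorted list and the one-step gap formula in [4, Appendix B].

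**Lemma 1.**

(a) For every policy, $\mathrm{Reg}^\pi(n)=\mathbb E\,G(k)$.

(b) For every $\ell\ge0$, we have $G_x(k)\le\sum_i\mathrm{Loss}(x_i,\ell,k_i)$. Equality holds when $\ell$ is the $n$-th largest entry of the merged lists.

*Proof.* The $(s+1)$-th request to expert $i$ finds a new interesting item with conditional probability $r_i(s)$. Hence $\mathbb EF^\pi(n)=\mathbb EV_r(k)$. The greedy oracle requests the $n$ largest entries on every realization, which proves (a).

For (b), observe that
$$\sum_i\mathrm{Loss}(x_i,\ell,k_i)=n\ell+\sum_{i,s}(x_i(s)-\ell)_+-V_x(k).$$
The left side is nonnegative for every allocation. It vanishes when $\ell$ is the $n$-th largest entry and the $n$ largest entries are requested. ∎

### 3.2 Replacing the Lists by Their Means

An oracle can react to the fluctuations of $r_i$, and a learner's choices are correlated with them. The number of items found fluctuates by order $\sqrt N$, which is larger than all the rates we seek. The following theorem shows that the effect on regret is much smaller.

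**Theorem 1.** For every instance, horizon, policy and $\eta\in(0,1]$,
$$\big|\mathrm{Reg}^\pi(n)-\mathbb E\bar G(k)\big|\le\eta\,\mathbb E\bar G(k)+104\,m/\eta^3 .$$

**Proof sketch.** A fluctuation matters only if it is comparable to the distance between its entry and the final level. There are about $\sqrt N$ such entries per expert, and each fluctuates by about $1/\sqrt N$. Appendix A gives the proof.

In particular, the best fixed allocation is within $O(m)$ items of the best adaptive policy.

Let $\lambda_n$ be the $n$-th largest entry of the merged mean lists. Along a $q$-sequence, for $x$ bounded away from zero, the number of mean entries that are at least $x$ is
$$N\sum_i\ln_+(p_i/x)+O(1).\tag{1}$$
Thus the $(n+o(N))$-th largest entry tends to $\lambda$. If $Q_i=\lfloor q_iN\rfloor$, then $\lambda_n=\lambda+O(1/N)$.

## 4 Online Learning for Optimal Discovery

By Theorem 1, it suffices to track $p_i\rho_i^s$. After $s$ requests to expert $i$, let $\hat p_i(s)$ be the fraction of its draws that were interesting, counting repetitions. As in [4], we estimate $\mu_i$ by collision counting. Let $\hat\mu_i(s)$ be the fraction of the $\binom s2$ pairs of draws that are equal, with $\hat\mu_i(0)=\hat\mu_i(1)=0$.

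> **Algorithm 1: Collision-discounted confidence bound**
>
> **Input:** $M\ge\max_i d_i$, and $\beta\in[1/M,1]$ with $\beta\ge\max_ip_i$. The choice $\beta=1$ is always valid.
>
> 1. Set $B=\beta M$, $S=MB^{-1/3}$ and $f(s)=\frac32\ln_+(S/s)$.
> 2. Set $\tilde p_i(0)=\beta$. For $s\ge1$, set
> $$\tilde p_i(s)=\min\Big\{\beta,\ \max\{p\in[\hat p_i(s),1]: s\,\mathrm{kl}(\hat p_i(s),p)\le f(s)\}\Big\}.$$
> 3. An expert requested $s$ times has index $u_i(s)=\tilde p_i(s)(1-\hat\mu_i(s))^s$.
> 4. At every step, request an expert of largest index.

The algorithm does not use the horizon. When $\beta=1$, we have $f(s)=\ln_+(M/s^{3/2})$, so optimism ends after $M^{2/3}$ requests to an expert.

### 4.1 Regret Analysis over All Horizons

**Theorem 2.** For every instance compatible with its input and every $n$, Algorithm 1 has regret $O(mB^{1/3})$, with an absolute constant.

**Theorem 3.** There are absolute constants $c,B_0>0$ such that the following holds for all integers $m\ge2$ and $B_0\le B\le N$. For some horizon $n$, every policy has regret at least $c\,mB^{1/3}$ on some instance with $d_i=N$ and $Q_i\le B$ for all $i$.

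All our lower bounds allow the policy to know $N$ and $n$. Taking $B=N$ gives the minimax rate $\Theta(mN^{1/3})$. Fixing $B$ and letting $N\to\infty$ gives the rate $\Theta(mB^{1/3})$ in the Poisson regime.

**Proof sketch.** Consider an expert whose fraction of interesting items is at distance $\Delta$ from the final level. If it lies above the level, ignoring it costs about $N\Delta^2$. If it lies below, finding this out costs about $1/\Delta$. The two costs meet at $\Delta=N^{-1/3}$. Appendices B and C give the proofs.

### 4.2 Regret Analysis in the Macroscopic Limit

**Theorem 4.** Run Algorithm 1 with $\beta=1$ and $N\le M=O(N)$. If $\tau$ is regular, its regret along every $q$-sequence is at most $(\kappa+o(1))\ln N$. If all experts are active, its regret is $O(1)$.

Call a policy *consistent at $\tau$* if its regret is at most $N^{o(1)}$ along every $q'$-sequence, for every $q'$ for which $\tau$ is regular.

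**Theorem 5.** Fix $q$, $\tau$ and a policy. In each case below, the bound holds along some $q$-sequence.

(a) If $\tau$ is critical, the regret is $\Omega(N^{1/3})$.

(b) If $\tau$ is regular and the policy is consistent at $\tau$, the regret is at least $(\kappa-o(1))\ln N$.

(c) If all experts are active, the regret is $\Omega(1)$.

A critical time exists whenever the $q_i$ are not all equal. For every such $q$, Theorems 2 and 5(a) show that the best rate at which $\mathrm{Reg}/N$ can be guaranteed to vanish uniformly in time is $N^{-2/3}$.

### 4.3 Regret Analysis for Good-UCB

Let $\hat r_i(s)$ be the number of interesting items seen exactly once in the first $s$ draws of expert $i$, divided by $s$. Good-UCB [3] first requests each expert once. At each later step $t$, it requests an expert maximizing $\hat r_i(s)+c_0\sqrt{\ln(4t)/s}$, where $s$ is the number of earlier requests to that expert.

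**Theorem 6.** Suppose that the $q_i$ are not all equal. Let $\psi=N^{1/3}\ln^{2/3}N$ if $\tau$ is critical, and $\psi=\ln N$ otherwise.

(a) If $c_0\ge3$, Good-UCB has regret $O(\psi)$ along every $q$-sequence.

(b) For every constant $c_0>0$, it has regret $\Omega(\psi)$ when $Q_i=\lfloor q_iN\rfloor$.

(c) For fixed $c_0>0$, $m$ and $B$, and $d_i=N\to\infty$, its worst-case regret over instances with $Q_i\le B$ is $\Omega(mB)$ at horizon $mN$.

Part (a) covers the constant $(1+\sqrt2)\sqrt3$ used in [3]. Appendix D gives the proof.

**Discussion.** Good-UCB remains optimistic for too long. At a critical time it oversamples the marginal expert. When all experts are active, their unequal bonuses make them stop at unequal levels. Algorithm 1 avoids both effects. In exchange, it uses the uniformity of the experts and a rough upper bound on their sizes, neither of which Good-UCB needs.

## 5 Related Work

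The model, the optimality of the greedy oracle, and the limiting level $\lambda$ are due to Bubeck et al. [2, 3]. They also observed that early mistakes are partly repaired later, and they used this to bound waiting times. Their regret bound holds for arbitrary disjoint experts. Ours concern uniform experts, the setting of their macroscopic limit. They showed that fixed allocations match the oracle to first order, and Theorem 1 reduces this gap to $O(m)$.

Chen et al. [4] study the case in which every item is interesting. We take from them the sorted list, the exact reward gap, and the use of collisions for learning. Their online model resets the reward in every round, whereas ours never resets. Raghunathan et al. [11] estimate future discoveries in several populations from a fixed sample, and do not study regret.

The mean lists define a rotting bandit [7, 9, 12], for which greedy play is also optimal offline and the general minimax regret is $\tilde\Theta(\sqrt{mn})$. Our proof of Theorem 6(a) counts excess requests in the manner of [12]. Those works assume that the mean reward is a fixed function of the number of requests, which fails for discovery. Theorem 1 connects the two models.

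Our confidence bound builds on KL-UCB [6] and on the truncated exploration functions of MOSS [1] and kl-UCB++ [10]. The cutoff $M^{2/3}$ and the factor $3/2$ are specific to discovery. Theorem 5(b) uses the change of measure of Lai and Robbins [8].

## 6 Future Work

We have determined the optimal regret rates for discovery with disjoint uniform experts and shown that Good-UCB does not attain them. The leading constants remain to be found at critical times, when all experts are active, and in the Poisson regime. It would also be useful to learn $M$ from collisions, and to extend the sharp rates to nonuniform experts.

## References

[1] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[2] S. Bubeck, D. Ernst and A. Garivier. Optimal discovery with probabilistic expert advice. *IEEE CDC*, 2012. Section numbers refer to arXiv:1110.5447.

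[3] S. Bubeck, D. Ernst and A. Garivier. Optimal discovery with probabilistic expert advice: finite time analysis and macroscopic optimality. *JMLR* 14:601–623, 2013.

[4] X. Chen, W. Huang, W. Chen and J. C. S. Lui. Community exploration: from offline optimization to online learning. *NeurIPS*, 2018.

[5] D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures & Algorithms* 13, 1998.

[6] A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011.

[7] H. Heidari, M. Kearns and A. Roth. Tight policy regret bounds for improving and decaying bandits. *IJCAI*, 2016.

[8] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6, 1985.

[9] N. Levine, K. Crammer and S. Mannor. Rotting bandits. *NeurIPS*, 2017.

[10] P. Ménard and A. Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. *ALT*, 2017.

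[11] A. Raghunathan, G. Valiant and J. Zou. Estimating the unseen from multiple populations. *ICML*, 2017.

[12] J. Seznec, A. Locatelli, A. Carpentier, A. Lazaric and M. Valko. Rotting bandits are no harder than stochastic ones. *AISTATS*, 2019.

[13] Q.-M. Shao. A comparison theorem on moment inequalities between negatively associated and independent random variables. *Journal of Theoretical Probability* 13, 2000.

---

# Supplementary Materials

## A Comparison of Random and Mean Lists

**Proof of Theorem 1.** Let $k^*$ request the $n$ largest mean entries. For any allocation $k$, the gap $\bar G(k)$ is the sum of $|\bar r_i(s)-\lambda_n|$ over the entries requested by exactly one of $k$ and $k^*$. Define
$$Z=\sum_{i,s}\Big(|r_i(s)-\bar r_i(s)|-\eta|\bar r_i(s)-\lambda_n|\Big)_+ .$$
Summing $|r_i(s)-\bar r_i(s)|$ over those same entries gives, simultaneously for all $k$,
$$|V_r(k^*)-V_r(k)-\bar G(k)|\le\eta\bar G(k)+Z .$$
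Since $\eta\le1$, this implies $0\le\max V_r-V_r(k^*)\le Z$. Therefore $|G(k)-\bar G(k)|\le\eta\bar G(k)+2Z$. By Lemma 1(a), it suffices to show that each expert contributes at most $52/\eta^3$ to $\mathbb EZ$.

Fix an expert with $Q\ge1$ and drop its subscript. Put $X_s=d\,r(s)$, $x_s=Q\rho^s$ and $L=d\lambda_n$. The variable $X_s$ is a sum of empty-bin indicators, which are negatively associated [5]. The expectation of a convex function of such a sum is at most that for independent indicators with the same marginals [13, Theorem 1]. Hence
$$\mathbb E|X_s-x_s|\le\min\{2x_s,\sqrt{x_s}\},\qquad \mathbb E(X_s-x_s)^4\le3x_s^2+x_s .$$

Let $g_s=|x_s-L|$ and $\phi_s=\mathbb E(|X_s-x_s|-\eta g_s)_+/x_s$. The contribution of the expert is $\sum_s(x_s-x_{s+1})\phi_s$. Each weight $x_s-x_{s+1}=x_s/d$ is at most one. By telescoping, the indices with $x_s$ in an interval of length $w$ have total weight at most $w+1$. Put $\sigma=\sqrt{L+1}$.

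- Suppose that $g_s\le\sigma$. If $\sigma\ge2$, then $x_s\ge\sigma^2/4$ and $\phi_s\le2/\sigma$. Otherwise $\phi_s\le2\le4/\sigma$. These indices have weight at most $3\sigma$, so they contribute at most $12$.
- Suppose that $j\sigma<g_s\le(j+1)\sigma$ with $j\ge1$. Then $3x_s+1\le6\sigma g_s$, so $\phi_s\le(3x_s+1)/(\eta g_s)^3\le6/(\eta^3j^2\sigma)$. These indices have weight at most $4\sigma$.

The total is at most $12+24\eta^{-3}\sum_jj^{-2}\le52/\eta^3$. ∎

## B Regret Analysis for Algorithm 1

### B.1 Supporting Lemmas

Let $\ell$ be the smallest index of a chosen expert during the first $n$ steps. Fix an expert and drop its subscript, so that $k$ is now its number of requests. Let $a\le k$ be its request count just before a step attaining $\ell$, and put $b=k-1$. Then $u(a)\le\ell$, and $u(b)\ge\ell$ if $k\ge1$.

Write $e_\pm(s)=(u(s)-\bar r(s))_\pm$ for the positive and negative parts of the error. We read $0/0$ as $0$.

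**Lemma 2.** We have
$$\sum_{s\ge k}(\bar r(s)-\ell)_+\le1+\frac{d\,e_-(a)^2}{\bar r(a)} .$$
If $k\ge1$, we also have
$$\sum_{s<k}(\ell-\bar r(s))_+\le\min\Big\{(b+1)e_+(b),\ 1+\frac{d\,e_+(b)^2}{\bar r(b)}\Big\}.$$

*Proof.* Put $\delta=e_-(a)/\bar r(a)$. The first sum is at most $\bar r(a)\sum_{j\ge0}(\rho^j-1+\delta)_+$. Each positive term of this series is at most $\delta\rho^j$, and the powers $\rho^j$ exceeding $1-\delta$ sum to at most $1+d\delta$. Since $e_-(a)\le1$, the first claim follows.

In the second sum, every term is at most $e_+(b)\le1$. Since $\bar r(b-j)\ge\bar r(b)(1+j/d)$, at most $1+d\,e_+(b)/\bar r(b)$ terms are positive. ∎

Let $\xi_s=s|\hat\mu(s)-\mu|$. For $j\ge0$, let $\Xi_j=\max\{\xi_s:2^{j-1}<s\le2^j\}$.

**Lemma 3.**

(a) $e_\pm(s)\le\rho^s\big(4(\tilde p(s)-p)_\pm+6p\,\xi_s\big)$.

(b) $\mathbb E\,\Xi_j^2\le32\mu$. If $2^j=O(d)$, then $\mathbb E\,\Xi_j^4=O(2^{-j}\mu)$.

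(c) For $s_0\ge S$, we have $\mathbb E\sup_{s\ge s_0}(\tilde p(s)-p)^2\le4p/s_0$.

(d) For $s\ge1$ and $x>0$, we have $\Pr(\tilde p(s)\le p-x)\le e^{-f(s)-sx^2/2}$. Moreover, $\mathbb E\sup_s(p-\tilde p(s))_+^2=O(p/S)$.

(e) $\mathbb E\max_{s<S}(s+1)(\tilde p(s)-p)_+\le1+4\sqrt{\beta S}$.

*Proof.* (a) The cases $s\le1$ are immediate. For $s\ge2$, the Cauchy–Schwarz inequality gives at least $(s^2/d-s)/2$ colliding pairs. Hence $1-\hat\mu(s)\le\rho s/(s-1)$, and $w=(1-\hat\mu(s))^s$ is at most $4\rho^s$. The mean value theorem gives $|w-\rho^s|\le e\rho^{s-1}\xi_s\le6\rho^s\xi_s$. Now use $u-\bar r=w(\tilde p-p)+p(w-\rho^s)$.

(b) Let $W_s$ be the number of colliding pairs minus $\binom s2\mu$. This is a martingale, and $W_{s+1}-W_s$ has the law of a centered $\mathrm{Bin}(s,\mu)$ variable. We have $\Xi_0=\mu$, and $\Xi_j\le4\cdot2^{-j}\max_{s\le2^j}|W_s|$ for $j\ge1$. Doob's inequality gives the first bound.

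If $2^j=O(d)$, each increment has fourth moment $O(2^j\mu)$. The Burkholder and Cauchy–Schwarz inequalities give $\mathbb E\max_{s\le2^j}W_s^4=O(2^{3j}\mu)$, which proves the second bound.

(c) For $s\ge S$ we have $\tilde p(s)=\min\{\beta,\hat p(s)\}$, so $|\tilde p(s)-p|\le|\hat p(s)-p|$. Apply Doob's inequality to the reverse martingale $\hat p(s)$.

(d) For $x\le y\le z$, we use the standard inequalities
$$\mathrm{kl}(x,z)\ge\mathrm{kl}(x,y)+\mathrm{kl}(y,z),\qquad \mathrm{kl}(y,z)\ge\frac{(z-y)^2}{2z}.\tag{2}$$
If $\tilde p(s)\le p-x$, the cap $\beta$ is inactive. Then $\hat p(s)\le\tilde p(s)$ and $s\,\mathrm{kl}(\hat p(s),\tilde p(s))=f(s)$. By (2),
$$\mathrm{kl}(\hat p(s),p)\ge f(s)/s+x^2/(2p).$$
Chernoff's bound gives the first claim.

Doob's inequality, applied to exponentials of the reverse martingale, gives
$$\Pr\big(\exists s\ge s_0:\ \hat p(s)\le p,\ \mathrm{kl}(\hat p(s),p)\ge y\big)\le e^{-s_0y}.$$
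Put $\gamma=4/5$ and consider the block $S\gamma^{j+1}\le s<S\gamma^j$. The probability that $\tilde p(s)\le p-x$ somewhere in this block is at most
$$\gamma^{6j/5}\exp\big(-S\gamma^{j+1}x^2/(2p)\big).$$
Integrating with respect to $x^2$ gives $2p\gamma^{j/5}/(\gamma S)$. Sum over $j\ge0$, and use (c) for $s\ge S$.

(e) By (2), $\tilde p\le\beta$ and $sf(s)\le S$, we have $s(\tilde p(s)-\hat p(s))\le\sqrt{2\beta S}$. Doob's inequality gives $\mathbb E\max_{s<S}s|\hat p(s)-p|\le2\sqrt{pS}$. Replacing $s$ by $s+1$ adds at most one. ∎

### B.2 All Horizons

**Proof of Theorem 2.** By Theorem 1 and Lemma 1(b), it suffices to show that $\mathbb E\,\mathrm{Loss}(\bar r,\ell,k)=O(B^{1/3})$ for each expert. Lemma 3(a) gives
$$\frac{d\,e_\pm(s)^2}{\bar r(s)}\le\frac{32d\,(\tilde p(s)-p)_\pm^2}{p}+72\,dp\,\rho^s\xi_s^2 .\tag{3}$$
By Lemma 3(b),
$$\mathbb E\sup_s dp\,\rho^s\xi_s^2\le32p\sum_{j\ge0}\rho^{2^{j-1}}=O(p\ln d).\tag{4}$$
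This is $O(B^{1/3})$, because $p\ln d\le B(\ln M)/M$ and $B\le M$.

Use (3) for the first sum in Lemma 2, and for the second sum when $b\ge S$. By (4) and Lemma 3(c,d), these cases contribute $O(1+d/S+B^{1/3})=O(B^{1/3})$ in expectation.

When $b<S$, the second sum is at most
$$4(b+1)(\tilde p(b)-p)_++6p\,(b+1)\rho^b\xi_b .$$
Lemma 3(e) bounds the first term. For the second, note that $(s+1)\rho^s\le2\sqrt{s/\mu}$ for $s\ge1$. Lemma 3(b) therefore gives
$$\mathbb E\max_{s<S}(s+1)\rho^s\xi_s\le\sum_{j:\,2^{j-1}<S}2\sqrt{32\cdot2^j}=O(\sqrt S).$$
Finally, $p\sqrt S\le\sqrt{\beta S}=B^{1/3}$. ∎

### B.3 Regular Times

**Proof of Theorem 4.** Fix $\varepsilon>0$ with $22\varepsilon<\min_i|q_i-\lambda|$. Let $\mathcal E$ be the event that, for every expert and every $s\le n$,
$$\xi_s\le\varepsilon,\qquad \tilde p(s)\ge p-\varepsilon,\qquad \tilde p(s)\le p+\varepsilon\ \text{ if }s\ge S .$$
The first condition fails with probability $O(1/N)$, by the fourth moments in Lemma 3(b). The second fails with probability at most $m\sum_ss^{3/2}e^{-s\varepsilon^2/2}/M=O(1/N)$, by Lemma 3(d). The third fails with probability at most $mne^{-2S\varepsilon^2}$. Since $\bar G\le n$, the complement of $\mathcal E$ contributes $O(1)$ to $\mathbb E\bar G$.

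We now work on $\mathcal E$, with $N$ large. Lemma 3(a) gives $e_-(s)\le10\varepsilon$ for all $s\le n$, and $e_+(s)\le10\varepsilon$ for $S\le s\le n$.

Before every step, some expert has a current mean entry of at least $\lambda_n$. Hence $\ell\ge\lambda_n-10\varepsilon$. Also, all but $m(S+1)=o(N)$ of the $n$ requested mean entries are at least $\ell-10\varepsilon$. By (1), we conclude that $|\ell-\lambda|\le11\varepsilon$.

*Active experts.* Since $u(a)\le\ell$, we have $\bar r(a)\le\lambda+21\varepsilon$. Thus $a,b\ge cN\ge S$ for a constant $c>0$. Apply Lemma 2 and (3), with suprema restricted to $s\ge cN$. The first term of (3) has expectation $O(1)$ by Lemma 3(c). So does the second, because the series in (4) is now restricted to $2^j\ge cN$. The expected loss on $\mathcal E$ is therefore $O(1)$.

*Idle experts.* Here $p<\ell$, so unrequested entries cost nothing. Every requested entry satisfies $\tilde p(s)\ge u(s)\ge\lambda-11\varepsilon$, which forces $s<S$. Each such entry costs at most $\lambda+11\varepsilon-q_i+o(1)$. If $s\ge1$, it also satisfies
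$$\hat p(s)>q_i+\varepsilon\qquad\text{or}\qquad s\,\mathrm{kl}(q_i+\varepsilon,\lambda-11\varepsilon)\le\ln M .$$
By Hoeffding's inequality, the first alternative holds for $O(1)$ values of $s$ in expectation.

Altogether,
$$\mathbb E\bar G\le O(1)+\sum_{i\text{ idle}}\frac{\lambda+11\varepsilon-q_i+o(1)}{\mathrm{kl}(q_i+\varepsilon,\lambda-11\varepsilon)}\,\ln M .$$
Apply Theorem 1, let $N\to\infty$, and then let $\varepsilon,\eta\to0$. If no expert is idle, keep $\varepsilon$ fixed and take $\eta=1$. ∎

## C Lower Bounds

Throughout this section, $d_i=N$ for all $i$.

### C.1 Experts near the Final Level

**Lemma 4.** For every $\theta\in(0,1)$ there are $c_\theta,L_\theta>0$ with the following property. Fix a set $I$ of experts and the interesting sets of all other experts. Let $L/N$ be the $n$-th largest mean entry among those other experts, and put $h=L^{2/3}$. Suppose that $L_\theta\le L\le\theta N$, and that at least $|I|$ of the other experts have $Q_j\ge L+h$.

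Then, for every policy, there are sets $A_i$ for $i\in I$, each of size $\lfloor L+h\rfloor$ or $\lfloor L-h\rfloor$, such that $\mathbb E\bar G\ge c_\theta|I|L^{1/3}$.

*Proof.* Independently for each $i\in I$, choose a uniform sign, and then a uniform subset $A_i$ of size $Q^\pm=\lfloor L\pm h\rfloor$. Put $c=(1-\theta)/288$ and $s_0=\lfloor cNh/L\rfloor$. All estimates below hold when $L_\theta$ is large.

*The level.* We claim that $L\le N\lambda_n\le L+3h/4$ for every choice of signs. The lower bound is clear. For the upper bound, multiply all entries by $N$ and put $\nu=-\ln(1-1/N)\le2/N$.

Fewer than $n$ entries outside $I$ exceed $L$. At least $|I|$ experts outside $I$ each have at least $\nu^{-1}\ln(1+3h/(4L))-1$ entries in $(L,L+3h/4]$. Each expert in $I$ has at most $\nu^{-1}h/(4L)+1$ entries above $L+3h/4$, which is a smaller number. Hence fewer than $n$ entries in total exceed $L+3h/4$.

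*The cost of an error.* Fix $i\in I$. If its sign is negative and $k_i>s_0$, its loss at level $\lambda_n$ is at least $s_0h/N$. If its sign is positive and $k_i\le s_0$, the entries with $s_0\le s<2s_0$ are unrequested. They satisfy
$$Q^+\rho^s\ge L+h-1-4ch\ge L+7h/8 ,$$
so the loss is at least $s_0h/(8N)$.

*The probability of an error.* The identities of the draws have the same law under both signs. Suppose that $V$ distinct items have been seen, of which $D$ are interesting. A fresh item is then interesting with probability $(Q^\pm-D)/(N-V)$.

Observe the first $s_0$ draws, stopping early if $D>L/2$. Since $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, each observed label contributes relative entropy at most
$$\frac{(2h+1)^2}{(Q^+-D)(N-V-Q^++D)}\le\frac{36h^2}{(1-\theta)LN}.$$
The total is at most $36c/(1-\theta)=1/8$. By Markov's inequality, early stopping has probability at most $4s_0/N\le1/8$. By Pinsker's inequality, the two laws of the first $s_0$ labeled draws are therefore within total variation distance $1/2$.

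The event $\{k_i>s_0\}$ depends on expert $i$ only through those draws. Hence one of the two errors occurs with probability at least $1/4$. By Lemma 1(b), the average of $\mathbb E\bar G$ over the random instance is at least $|I|s_0h/(32N)\ge c_\theta|I|L^{1/3}$. ∎

**Proof of Theorem 3.** Take $|I|=\lfloor m/2\rfloor$ and give each other expert $B$ interesting items. Let $n$ be the number of their mean entries that are at least $B/(2N)$. Then $B/2\le L\le B/2+1$, so Lemma 4 applies with $\theta=2/3$ when $B$ is large. Theorem 1 with $\eta=1/2$ gives regret at least $\frac12c_\theta|I|L^{1/3}-832m$. Choose $B_0$ large enough. ∎

**Proof of Theorem 5(a).** Let $I$ consist of one marginal expert, and set $Q_j=\lfloor q_jN\rfloor$ for the others. The marginal expert contributes nothing to the equation for $\lambda$, so (1) gives $L/N\to\lambda$. An active expert has $Q_j\ge L+h$ for large $N$. The instances supplied by Lemma 4 form a $q$-sequence, and Theorem 1 completes the proof. ∎

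### C.2 Regular Times

**Proof of Theorem 5(b).** Choose each $A_j$ uniformly among the sets of size $\lfloor q_jN\rfloor$, and call the resulting law $\mathbb P$. Fix an idle expert $i$ and a small $\varepsilon>0$. Define $q'$ by replacing $q_i$ with $q_i'=\lambda+\varepsilon$, and define $\mathbb P'$ accordingly. The level for $q'$ lies in $(\lambda,\lambda+\varepsilon)$. Thus $\tau$ is regular for $q'$, and expert $i$ is active.

Put $s_0=\lfloor(1-\varepsilon)\ln N/\mathrm{kl}(q_i,q_i')\rfloor$. Under $\mathbb P'$, the event $k_i\le s_0$ implies $\bar G=\Omega(N)$. Consistency and Theorem 1 give $\mathbb P'(k_i\le s_0)\le N^{-1+o(1)}$.

With $\mathbb P$-probability tending to one, the first $s_0$ draws of expert $i$ are distinct and a fraction $q_i+o(1)$ of them are interesting. Their log-likelihood ratio is then $(1+o(1))s_0\,\mathrm{kl}(q_i,q_i')\le(1-\varepsilon/2)\ln N$. Therefore
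$$\mathbb P(k_i\le s_0)\le o(1)+N^{1-\varepsilon/2}\,\mathbb P'(k_i\le s_0)\to0 .$$
Every request to expert $i$ adds at least $\lambda-q_i-o(1)$ to its loss at level $\lambda_n$. Sum over the idle experts, apply Theorem 1, and let $\varepsilon,\eta\to0$. For each $N$, some instance has regret at least the average. ∎

**Proof of Theorem 5(c).** Make each item of $C_i$ interesting independently with probability $q_i$. Instances with $|Q_i-q_iN|>N^{2/3}$ for some $i$ have probability $o(1/N)$. It therefore suffices to bound the average regret below by a positive constant.

We may assume that this average is at most one, so that $\mathbb E\bar G=O(1)$ by Theorem 1. Since experts 1 and 2 are active, $k_1,k_2\ge\sqrt N$ with probability tending to one. Also with probability tending to one, a positive constant fraction of $C_1$ remains unseen.

Condition on the policy's history and on $A_2$. Then $r_2(k_2)$ is determined, while $Nr_1(k_1)$ is binomial, with one trial of success probability $q_1$ for each unseen item. With $\Omega(N)$ trials, all its point probabilities are $O(N^{-1/2})$.

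Take $j=\lfloor\delta\sqrt N\rfloor$ for a small constant $\delta>0$. With probability at least $1/2$, we have $k_1,k_2\ge j$ and $|r_1(k_1)-r_2(k_2)|\ge3j/N$. Successive entries of each list differ by at most $1/N$. Moving $j$ requests from the lower expert to the higher one thus increases $V_r$ by at least $j^2/N$. By Lemma 1(a), the average regret is at least $\delta^2/3$ for large $N$. ∎

## D Regret Analysis for Good-UCB

We use $\mathbb E\hat r_i(s)=\bar r_i(s-1)$, which lies between $\bar r_i(s)$ and $\bar r_i(s)+1/N$. Constants in this section may depend on $c_0$.

**Proof of Theorem 6(a).** Call a step $t>m$ *bad* if, for some $i$ and $1\le s<t$,
$$|\hat r_i(s)-\bar r_i(s-1)|>c_0\sqrt{\ln(4t)/s}.$$
One draw changes $\hat r_i(s)$ by at most $2/s$. By McDiarmid's inequality, step $t$ is bad with probability at most $2mt(4t)^{-c_0^2/2}=O(t^{-7/2})$. Let $T$ be the last bad step up to $n$, or $m$ if there is none. Then $\mathbb ET=O(1)$.

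Put $w(s)=3c_0\sqrt{(\ln N)/s}$. After step $T$, every index lies in $[\bar r_i(s),\bar r_i(s)+w(s)]$, and some current mean entry is at least $\lambda_n$. Hence, apart from at most $T$ entries, every requested entry that is at most $\lambda_n$ satisfies $0\le\lambda_n-\bar r_i(s)\le w(s)$. We count the entries with this property and their losses.

- For an idle expert, $s=O(\ln N)$. The count and the loss are both $O(\ln N)$.
- For an active expert, $s=\Omega(N)$. The count is $O(\sqrt{N\ln N})$ and the loss is $O(\ln N)$.
- For a marginal expert, put $s_*=N^{2/3}\ln^{1/3}N$. There are $O(Nw(s_*))=O(s_*)$ such entries with $s>s_*$. The count is thus $O(s_*)$, and the loss is $O(\sum_{s\le s_*}w(s)+s_*w(s_*))=O(\psi)$.

Let $J$ be the total number of requested entries that are at most $\lambda_n$. Fewer than $J$ entries above $\lambda_n$ are unrequested, and each lies within $J/N$ of $\lambda_n$. Their loss is at most $J^2/N=O(T+\psi)$, where we used $T\le n$. Lemma 1(b) and Theorem 1 finish the proof. ∎

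**Lemma 5.** Along a $q$-sequence, with probability tending to one, $|\hat r_i(s)-\bar r_i(s)|\le(\ln N)^{1/4}/\sqrt s$ for all $i$ and $1\le s\le n$.

*Proof.* Put $X_s=Nr_i(s)$ and $U_s=s\hat r_i(s)$, with $U_0=0$. Their conditional expected increments are $-X_s/N$ and $(X_s-U_s)/N$. Let $W^X$ and $W^U$ be their martingale parts, whose increments are bounded by two. Gronwall's inequality gives, for $s\le n$,
$$|X_s-\mathbb EX_s|+|U_s-\mathbb EU_s|\le e^{2\tau}\max_{j\le s}\big(|W_j^X|+|W_j^U|\big).$$
Apply the maximal Azuma inequality on each dyadic block. The total failure probability is $O(\ln N)\exp(-\Omega(\sqrt{\ln N}))=o(1)$. ∎

**Proof of Theorem 6(b).** We show that, for a small constant $\delta>0$ and large $N$, the event of Lemma 5 implies $\bar G>\delta\psi$. Theorem 1 then gives the claim. Suppose instead that $\bar G\le\delta\psi$. The implicit constants below do not depend on $\delta$.

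Recall that $\lambda_n=\lambda+O(1/N)$, and that successive mean entries with $s\le n$ differ by $\Theta(1/N)$. By Lemma 1(b), every idle expert has $k_i=O(\delta\psi)$, and every other expert has
$$|k_i-N\ln(q_i/\lambda)|=O\big(\sqrt{\delta N\psi}\big),\qquad |\bar r_i(k_i)-\lambda|=O\big(\sqrt{\delta\psi/N}\big).$$

Let expert 1 have the largest $q_i$. Then $k_1=\Theta(N)$, so its last request occurs at a step $t=\Theta(N)$. At that step, any other expert $i$ has been requested between $1$ and $k_i$ times, and its index is no larger than that of expert 1. Lemma 5 and monotonicity in $s$ give
$$(c_0-o(1))\sqrt{\frac{\ln N}{k_i}}-(c_0+o(1))\sqrt{\frac{\ln N}{k_1}}\le\bar r_1(k_1)-\bar r_i(k_i).\tag{5}$$

- If $\tau$ is critical, take $i$ marginal. The left side of (5) is $\Omega(\delta^{-1/4}(\ln N/N)^{1/3})$, and the right side is $O(\delta^{1/2}(\ln N/N)^{1/3})$.
- If $\tau$ is regular and some expert $i$ is idle, the left side is $\Omega(\delta^{-1/2})$, and the right side is at most one.
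- If all experts are active, take $q_i<q_1$. Then $k_i/k_1$ tends to a limit below one. The left side is $\Omega(\sqrt{\ln N/N})$, and the right side is $O(\sqrt{\delta\ln N/N})$.

Each case is a contradiction when $\delta$ is small. ∎

**Proof of Theorem 6(c).** Give $\lceil m/2\rceil$ experts $B$ interesting items each, and give the others none. Let $i$ be the most requested expert and put $s=k_i-1\ge N-1$. Since $\hat r_i(s)\le B/s$, the step $t$ of its last request satisfies, for every $j$,
$$c_0\sqrt{\ln(4t)/k_j}\le B/s+c_0\sqrt{\ln(4t)/s}.$$
Hence every expert receives $(1+o(1))N$ requests on every realization. Good-UCB therefore finds $\lceil m/2\rceil B(1-e^{-1})+o(1)$ items in expectation.

Dividing the budget equally among the nonempty experts gives each at least $3N/2-1$ requests. This finds at least $\lceil m/2\rceil B(1-e^{-3/2})-o(1)$ items in expectation. The difference is $\Omega(mB)$. ∎
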